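# Doubly Logarithmic Bounds on the Packet Size for Tracking Control of Nonlinear Networked and Quantized Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulation results for networked tracking give a tradeoff between the maximally allowable transmission interval $h$ and the maximally allowable delay $\tau\le h$, on the assumption that the quantizer never saturates. We ask how many symbols a packet actually needs. We consider one node, fixed-length packets, and a feedforward input that is applied exactly but hidden from the feedback controller. The worst case is taken over all systems satisfying the emulation inequalities with growth constant $L$, gain $\gamma$ and decay rate $\rho$. Let $T$ be the Nešić–Teel–Carnevale sampling bound. If $h+\tau>T$ and $\rho$ is small, there is a system that no coder and controller can make track, even with infinitely many symbols. If $kh+(1+2L/\gamma)\tau<T<(k+1)h+\tau$ for an integer $k\ge1$, the least sufficient number of symbols has exact order $(\log(1/\rho))^{1/k}$ as $\rho\to0$. For $L=0$ or $\tau=0$, this settles every pair $(h,\tau)$ off the lines $kh+\tau=T$. A non-saturating uniform quantizer with a geometric zoom needs, in the worst case, at least a constant times $\rho^{-1/2}$ levels.

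## I. Introduction

In the emulation approach to networked control, a controller is designed for an ideal link and then shown to tolerate a sufficiently fast network [2]. Lyapunov arguments give explicit values of the maximally allowable transmission interval (MATI) [3], [4] and trade it against the maximally allowable delay (MAD) [5]. The approach was extended to quantization in [6] and to tracking in [7].

Ren and Xiong [1] combine these effects. Their feedback controller receives only the quantized difference between the plant output and the reference output. Their MATI–MAD tradeoff involves neither the range of the quantizer nor the decay rate $\rho$ of the network-free loop, because saturation is excluded by hypothesis [1, Assumption 3]. This leaves two questions. How large must the packets be without that hypothesis? How far can the tradeoff be enlarged if the quantizer and the controller may be replaced by anything at all?

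For a known model, a data rate determined by Lipschitz bounds suffices [8], and predictors can compensate long delays [9]. In the architecture of [1], however, the reference enters the error dynamics and is unknown to the feedback controller, so it acts as a time-varying uncertainty. Rate conditions for uncertain linear plants appear in [10], [11], and unknown switching can rule out every finite rate [12].

The closest earlier results concern signal scales. Martins [13] showed that feedback with finitely many outputs on each finite horizon cannot give an unstable linear plant a finite $\ell_p$ gain. Malik, Kostina and Hassibi [14] studied $H_\infty$ performance for a known scalar linear plant with initial state in an annulus. A covering argument at time zero gives them a rate bound that is doubly logarithmic in the ratio of the radii. Our lower bound also counts scales. Here the goal is mere convergence, the range of scales is generated by the dynamics, and the coder may spread information over several packets. To our knowledge, the resulting relation among packet size, MATI and MAD is new.

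Our first contribution is a lower bound for all causal coders and controllers. Let $T$ be the sampling bound of [4]. For each small $\rho$ we construct a four-dimensional system that satisfies the emulation inequalities for a specified family of references. If $(k+1)h+\tau>T$, tracking with $N$ symbols per packet requires $N^k>c\log(1/\rho)$. Hence no fixed packet size serves all systems with given $L$ and $\gamma$, however fast the network is. The case $k=0$ shows that no tradeoff based on $L$ and $\gamma$ alone can go beyond $h+\tau\le T$.

Our second contribution concerns the zoom quantizer of [1], taken to be uniform with a cell centered at the origin. On the same system it needs at least $c\rho^{-1/2}$ levels to avoid saturation, whatever the controller.

Our third contribution is a single-node coder that provably never saturates. It uses $O((\log(1/\rho))^{1/k})$ symbols whenever $kh+(1+2L/\gamma)\tau<T$. It keeps the given controller and a zero-order hold, and it allows time-varying intervals and delays, provided both ends learn them as they occur. The two bounds match outside strips that shrink to lines when $L\tau=0$.

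Section II fixes notation and Section III states the problem. Section IV develops the worst-case system, and Section V proves the lower bounds. Section VI constructs the coder. Sections VII and VIII contain an example and conclusions.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, and $\log$ is the natural logarithm. For $a\ge0$, let $\operatorname{sat}_a(v):=\max\{-a,\min\{a,v\}\}$. The smooth functions with compact support in $(0,S)$ form $C_c^\infty(0,S)$.

Fix $L\ge0$ and $\gamma>0$, put $\Gamma:=L+\gamma$, and define
$$
T:=\int_0^{\pi/2}\frac{d\theta}{\gamma+L\sin2\theta}=\int_0^\infty\frac{d\phi}{\gamma\phi^2+2L\phi+\gamma}. \tag{1}
$$
This is the sampling bound of [4]. For $0\le\Gamma\tau<\pi/4$, define also
$$
T_\tau:=2\tau+\int_{\Gamma\tau}^{\pi/2-\Gamma\tau}\frac{d\theta}{\gamma+L\sin2\theta}. \tag{2}
$$
The integrand lies between $1/\Gamma$ and $1/\gamma$, so
$$
T-2L\tau/\gamma\le T_\tau\le T. \tag{3}
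$$
In particular, $T_\tau=T$ if $L=0$ or $\tau=0$.

## III. Problem Formulation

### A. The Class of Tracking Problems

The plant and the reference system are
$$
\dot x_{\rm p}=f_{\rm p}(x_{\rm p},u_{\rm c}+u_{\rm f}),\qquad \dot x_{\rm r}=f_{\rm p}(x_{\rm r},u_{\rm f}). \tag{4}
$$
Both receive the feedforward input $u_{\rm f}$ without error, which is the most favorable case in [1]. A system comes with a family of *admissible references* $(x_{\rm r},u_{\rm f})$. These are defined on $[0,\infty)$, with $u_{\rm f}$ measurable and locally bounded. Let
$$
\eta:=x_{\rm p}-x_{\rm r},\qquad y_{\rm d}:=g_{\rm p}(x_{\rm p})-g_{\rm p}(x_{\rm r})\in\mathbb R^{n_y}.
$$
The system also comes with a nominal controller, possibly static,
$$
\dot x_{\rm c}=f_{\rm c}(x_{\rm c},\hat y),\qquad u_{\rm c}=g_{\rm c}(x_{\rm c},\hat y), \tag{5}
$$
designed for $\hat y=y_{\rm d}$. All maps are locally Lipschitz. Write $x:=(\eta,x_{\rm c},x_{\rm r})$ and $e:=y_{\rm d}-\hat y$.

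**Assumption 1.** There are a locally Lipschitz $V$, a continuous $H\ge0$, and $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(|(\eta,x_{\rm c})|)\le V(x)\le\alpha_2(|(\eta,x_{\rm c})|)$ such that the following holds. For every admissible reference and every measurable locally bounded $\hat y$, the solutions of (4)–(5) satisfy, almost everywhere,
$$
|\dot y_{\rm d}|\le L|e|+H(x), \tag{6}
$$
$$
\dot V\le-\rho V-H^2(x)+\gamma^2|e|^2. \tag{7}
$$

Let $\mathcal C(L,\gamma,\rho)$ be the class of such systems, where $\rho>0$ and the output dimension $n_y\ge1$ is fixed.

*Remark 1.* Inequalities (6) and (7) are the single-node forms, without feedforward error, of the growth condition (48) and Assumption 6 of [1]. As in the example of [1], $V$ measures the tracking error and not the reference state. We require the inequalities only along admissible references, which is where an emulation proof uses them. □

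### B. Information Transmission with a Finite Alphabet

Packet $i$ is sent at time $t_i$, with $t_0=0$, and arrives at $r_i=t_i+\tau_i$. These times are chosen by the network.

**Assumption 2.** There are constants $0<\varepsilon\le h$ and $0\le\tau\le h$ such that $\varepsilon\le t_{i+1}-t_i\le h$ and $0\le\tau_i\le\min\{\tau,t_{i+1}-t_i\}$ for all $i$.

This is the small-delay model of [1], [5], with MATI $h$ and MAD $\tau$.

**Definition 1.** An *$N$-symbol scheme* consists of a deterministic coder and a deterministic controller.

- At $t_i$, the coder chooses one of $N$ symbols. It may use $x_{\rm p}$ and $x_{\rm r}$ on $[0,t_i]$ and the past transmission and arrival times.
- The controller produces a measurable locally bounded $u_{\rm c}$. The value $u_{\rm c}(t)$ may depend on $t$, on the controller's initial state, and on the symbols received by time $t$, together with their transmission and arrival times.

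Given $E>0$, the scheme *tracks* if the solution is complete and $\eta(t)\to0$ for every admissible reference, every schedule satisfying Assumption 2, and every initial state with
$$
V(x(0))\le E^2,\qquad |y_{\rm d}(0)|\le E. \tag{8}
$$

Let $N^*(\rho)$ be the least $N$ such that every system in $\mathcal C(L,\gamma,\rho)$ has, for every $E$, an $N$-symbol scheme that tracks. Set $N^*(\rho)=\infty$ if there is no such $N$. The scheme may be tailored to the system and to $E$, and it need not use (5).

## IV. Development of a Worst-Case System

The system below stores the energy that communication errors feed into it and loses that energy only at a rate of order $\rho$. The reference decides when stored energy is released into the output. Uncertainties that move energy in time are familiar from necessity proofs for small-gain conditions [15].

### A. System Model

Let $0<\rho\le1/2$. The plant has state $(\xi,p)$, with $\xi=(y,z)$ and $p=(p_1,p_2)$, input $(u_1,u_2,u_3)$, and output $y$. If $n_y>1$, pad the output with zeros. Put
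$$
\delta:=\min\{1,|y-u_1|/|\xi|\},\qquad \omega:=p_1+\operatorname{sat}_{L\delta}(p_2),
$$
with $\delta:=0$ when $\xi=0$. The dynamics are
$$
\begin{aligned}
\dot y&=-\rho y+\omega z,\\
\dot z&=-\rho z-\omega y+\tfrac12\big(\gamma^2\delta^2-(1+2\rho)p_1^2\big)z,\\
\dot p&=-p+(u_2,u_3).
\end{aligned} \tag{9}
$$
The nominal controller is $u_{\rm c}=(\hat y,0,0)$. A reference is admissible if $\xi_{\rm r}\equiv0$ and $u_{{\rm f},1}\equiv0$. Denote this system by $\mathcal S_\rho$.

**Proposition 1.** $\mathcal S_\rho\in\mathcal C(L,\gamma,\rho)$.

*Proof.* The maps $\delta\xi$ and $\delta^2\xi$ are continuous and piecewise smooth in $(\xi,u_1)$ with bounded derivatives, so they are Lipschitz. Moreover, $\operatorname{sat}_{L\delta}(p_2)z=\operatorname{sat}_{L\delta|z|}(p_2z)$, and the same holds with $y$ in place of $z$. Hence (9) is locally Lipschitz.

Take $V:=|\eta|^2=|\xi|^2+|p-p_{\rm r}|^2$ and $H:=|p_1z|+\rho|y|$. Under the nominal controller, $\delta|z|\le|e|$, which gives (6). By Young's inequality,
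$$
H^2\le(1+2\rho)p_1^2z^2+(\rho^2+\rho/2)y^2\le(1+2\rho)p_1^2z^2+\rho y^2.
$$
Therefore
$$
\dot V=-2\rho|\xi|^2+\gamma^2\delta^2z^2-(1+2\rho)p_1^2z^2-2|p-p_{\rm r}|^2\le-\rho V-H^2+\gamma^2|e|^2. \qquad\blacksquare
$$

### B. Bursts of the Reference

Fix $\Theta>T'>T$. In this subsection, $\|\cdot\|$ is the norm of $L^2(0,T')$.

**Lemma 1.** There are $\zeta>0$ and a nonnegative $\psi\in C_c^\infty(0,T')$ with $\|\psi\|=1$ such that the solution of $\dot\varphi=L\varphi+\psi$, $\varphi(0)=0$, satisfies $\gamma\|\varphi\|=1+2\zeta$.

*Proof.* On $[0,T]$, solve
$$
\dot\varphi_0=L\varphi_0+\psi_0,\qquad \dot\psi_0=-L\psi_0-\gamma^2\varphi_0,\qquad(\varphi_0,\psi_0)(0)=(0,1).
$$
The polar angle $\theta$ of $(\psi_0,\gamma\varphi_0)$ obeys $\dot\theta=\gamma+L\sin2\theta$. By (1), $\psi_0>0$ on $[0,T)$, $\psi_0(T)=0$ and $\varphi_0(T)>0$. Integrating $\frac{d}{dt}(\varphi_0\psi_0)=\psi_0^2-\gamma^2\varphi_0^2$ gives $\int_0^T\psi_0^2=\gamma^2\int_0^T\varphi_0^2$.

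On $(T,T']$, put $\psi_0=0$ and $\dot\varphi_0=L\varphi_0$. Then $\gamma\|\varphi_0\|>\|\psi_0\|$. The map $\psi\mapsto\varphi$ is bounded on $L^2(0,T')$. It remains to approximate $\psi_0$ by nonnegative functions in $C_c^\infty(0,T')$ and normalize. ∎

The function $\varphi$ is smooth, nonnegative and zero near $0$. Hence there is a nonnegative $\chi\in C_c^\infty(0,\Theta)$ with $\chi=L\varphi$ on $[0,T']$. A *burst of amplitude $\beta>0$* starting at $t_*$ is the trajectory
$$
p(t_*+t)=\sigma\beta\,(\psi(t),\chi(t)),\qquad0\le t\le\Theta,
$$
where $\sigma=1$ if $y(t_*)\le0$ and $\sigma=-1$ otherwise.

During a burst, use the variables
$$
(Y,Z,U)(t):=\frac{e^{\rho t}}{|\xi(t_*)|}(\sigma y,z,\sigma u_1)(t_*+t),\qquad R:=|(Y,Z)|.
$$
Then $R(0)=1$, $Y(0)\le0$ and $\delta=\min\{1,|Y-U|/R\}$. From (9),
$$
\dot Y=\big(\beta\psi+\min\{\beta\chi,L\delta\}\big)Z, \tag{10}
$$
$$
\frac{d}{dt}\log R^2=\big(\gamma^2\delta^2-(1+2\rho)\beta^2\psi^2\big)\frac{Z^2}{R^2}. \tag{11}
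$$
Call the burst *profitable* if $\log R^2(\Theta)\ge\zeta\beta^2$, that is, if
$$
|\xi(t_*+\Theta)|\ge|\xi(t_*)|\exp(\zeta\beta^2/2-\rho\Theta). \tag{12}
$$
For a constant $\vartheta$ chosen below, call $\xi$ *aligned* if $z>0$ and $|y|\le\vartheta|\xi|$.

The next lemma shows that one input cannot answer two bursts of very different sizes.

**Lemma 2.** There are positive constants $C_1,\beta_0,\rho_0$ and $\vartheta\le1/4$, depending only on $L,\gamma,T',\Theta$, with the following properties. Let $\rho\le\rho_0$ and $\beta\le\beta_0$, and let $\xi(t_*)$ be aligned.

1. For every input, $Y$ is nondecreasing on $[0,\Theta]$ and $\beta/C_1\le Y(\Theta)-Y(0)\le C_1\beta$.
2. A profitable burst ends in an aligned state.
3. Consider two bursts from $\xi(t_*)$ with amplitudes $\beta$ and $\tilde\beta\le\vartheta\beta$. If their inputs $u_1$ agree on $[t_*,t_*+T')$, at least one of them is profitable.

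*Proof.* We choose $C_1$ first, then $\vartheta$, and then $\beta_0$ and $\rho_0$. The letter $C$ denotes constants independent of $\vartheta,\beta,\rho$ and the input.

By (11), $e^{-\beta^2}\le R\le e^{\gamma^2\Theta/2}$. Thus (10) gives $|Y-Y(0)|\le C_1\beta$ for some $C_1\ge\max\{1,2/\int\psi\}$. Require $\beta_0\le\vartheta/C_1$. Then $|Y|\le2\vartheta$ and $R\ge1-\vartheta$, so $Z$ never vanishes and stays positive.

By (10), $Y$ is therefore nondecreasing. Since $-\vartheta\le Y(0)\le0$, we obtain
$$
|Y|\le\vartheta,\qquad Z\ge1-2\vartheta,\qquad Z^2/R^2\ge1-\vartheta. \tag{13}
$$
Also $Y(\Theta)-Y(0)\ge\frac\beta2\int\psi\ge\beta/C_1$. This proves item 1. Item 2 follows from (13) and $R(\Theta)\ge1$.

For item 3, take $\vartheta$ and $\rho_0$ so small that $(1-\vartheta)(1+\zeta)^2-(1+2\rho_0)\ge\zeta$. By (11) and (13),
$$
\log R^2(\Theta)\ge(1-\vartheta)\gamma^2\|\delta\|^2-(1+2\rho)\beta^2.
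$$
Hence an unprofitable burst of amplitude $\beta$ satisfies
$$
\gamma\|\delta\|<(1+\zeta)\beta. \tag{14}
$$
For such a burst, (11) gives $R^2\le\exp((1+\zeta)^2\beta^2)$ on $[0,T']$. After decreasing $\beta_0$, we have $R\le1+\vartheta$ there.

Suppose both bursts are unprofitable, and mark the quantities of the smaller one with a tilde. The function $d:=\min\{1,|U-Y(0)|\}$ is the same for both on $[0,T')$. The smaller burst gives
$$
d\le\min\{1,|U-\tilde Y|\}+C_1\tilde\beta\le2\tilde\delta+C_1\tilde\beta.
$$
Applying (14) to that burst, we get
$$
\|d\|\le C\vartheta\beta. \tag{15}
$$

Now consider the larger burst, and put $D:=\max\{0,\beta\varphi-(Y-Y(0))\}$. We have $|Y-U|\ge Y-Y(0)-d$. This is the triangle inequality when $d<1$, and the right side is negative when $d=1$. Using $R\le1+\vartheta$ and $0\le Y-Y(0)\le\vartheta$, we obtain
$$
\delta\ge(1-\vartheta)(Y-Y(0))-d\ge(1-\vartheta)\beta\varphi-D-d. \tag{16}
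$$
Since $\chi=L\varphi$ on $[0,T']$, inequalities (13) and (16) turn (10) into
$$
\dot Y\ge(1-3\vartheta)\beta\dot\varphi-L(D+d).
$$
Thus $D(t)\le3\vartheta\beta\varphi(t)+L\int_0^t(D+d)$. By (15) and Gronwall's inequality, $D\le C\vartheta\beta$ on $[0,T']$. Taking norms in (16) now gives
$$
\gamma\|\delta\|\ge\big((1-\vartheta)(1+2\zeta)-C\vartheta\big)\beta.
$$
For sufficiently small $\vartheta$, this contradicts (14). ∎

## V. Instability Analysis

Throughout this section, the system is $\mathcal S_\rho$ and
$$
t_i=ih,\qquad\tau_i=\tau,\qquad x_{\rm p}(0)=(0,z_0,0,0),\qquad x_{\rm r}(0)=0, \tag{17}
$$
where $z_0>0$ is arbitrary.

Against any scheme, an admissible reference can impose any smooth trajectory $p$ with $p(0)=0$. Indeed, take
$$
u_{\rm f}=\big(0,\ \dot p+p-(u_{{\rm c},2},u_{{\rm c},3})\big). \tag{18}
$$
Because $u_{\rm c}$ is determined by the symbols already received, (18) defines the closed loop recursively from one transmission time to the next. The solution is complete, since $\frac{d}{dt}|\xi|^2\le\gamma^2|\xi|^2$. The scheme is deterministic, so the resulting $u_{\rm f}$, applied as a fixed function of time, reproduces the same solution.

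### A. Arbitrary Coders and Controllers

**Theorem 1.** Let $k\ge0$ be an integer with $(k+1)h+\tau>T$. There are $c,\rho_1>0$, depending only on $L,\gamma,h,\tau,k$, such that the following holds for $\rho\le\rho_1$. If
$$
N^k\le c\log(1/\rho), \tag{19}
$$
then for every $N$-symbol scheme for $\mathcal S_\rho$ there is an admissible reference such that, under (17),
$$
|\eta(t)|\ge z_0e^{\rho t}\qquad\text{at all multiples }t\text{ of }(k+3)h.
$$
For $k=0$, the conclusion holds for every alphabet, finite or infinite.

*Proof.* Apply Section IV with $T':=(k+1)h+\tau$ and $\Theta:=(k+3)h$. We build $p$ from consecutive bursts. The initial state is aligned. Suppose $p$ has been chosen up to $t_*=n\Theta$ and $\xi(t_*)$ is aligned. Consider the $N^k+1$ continuations by bursts of amplitudes
$$
\beta_0\vartheta^m,\qquad m=0,1,\dots,N^k.
$$

The symbols sent up to and including time $t_*$ are the same in all continuations. Those sent after $t_*+kh$ arrive no earlier than $t_*+T'$. Hence the control on $[t_*,t_*+T')$ is determined by the $k$ symbols sent at $t_*+h,\dots,t_*+kh$.

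Two continuations share these $k$ symbols. By Lemma 2, one of the two is profitable and ends in an aligned state. Choose that one. By (12),
$$
|\xi(t_*+\Theta)|\ge|\xi(t_*)|\exp\big(\tfrac12\zeta\beta_0^2\vartheta^{2N^k}-\rho\Theta\big).
$$
Put $c:=1/(4\log(1/\vartheta))$. Then (19) gives $\vartheta^{2N^k}\ge\sqrt\rho$, so the exponent is at least $\rho\Theta$ for small $\rho$. Induction and $|\eta|\ge|\xi|$ prove the claim.

If $k=0$, two continuations suffice regardless of the alphabet, and $1\le c\log(1/\rho)$ for small $\rho$. ∎

*Remark 2.* If the scheme uses only the input $u_1$, as the nominal controller does, then $p_{\rm r}=p$. The destabilizing reference and its feedforward input are then smooth, and they and each of their derivatives are bounded uniformly in $\rho$. The coder in Theorem 1 may observe both full states. The theorem therefore also covers several nodes under any scheduling protocol, provided the identity of the node counts as part of the symbol. □

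### B. Zoom Quantizer

The zoom quantizer of [1] sends $q(y_{\rm d}(t_i)/\mu_i)$, where $\mu_i=\Omega^i\mu_0$ and $q$ has range $M$ and error bound $\Delta$. A uniform quantizer with a cell centered at the origin is constant on $(-\Delta,\Delta)$ and has at least $M/\Delta$ levels.

**Theorem 2.** For every $h>0$ and $0\le\tau\le h$ there are $c,\rho_1>0$, depending only on $L,\gamma,h$, such that the following holds for $\rho\le\rho_1$. Let the coder for $\mathcal S_\rho$ send $q(y_{\rm d}(t_i)/\mu_i)$, where $\mu_i=\Omega^i\mu_0$, $\mu_0>0$, $0<\Omega\le1$, and $q$ is constant on $(-\Delta,\Delta)$. Let the controller be arbitrary. If, under (17), $|y_{\rm d}(t_i)|\le M\mu_i$ for all $i$ and all admissible references, then
$$
M/\Delta\ge c\rho^{-1/2}.
$$

*Proof.* Take $T':=2T$, and let $\Theta$ be the least multiple of $h$ exceeding $T'$. Assume $\rho\le\rho_0$ and $e^{\rho\Theta}\le2$.

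Suppose some admissible reference leads to $p(t_i)=0$ and an aligned $\xi(t_i)$. Continue it by a burst of amplitude $\beta_0$. Item 1 of Lemma 2 and the absence of saturation give
$$
\beta_0|\xi(t_i)|/C_1\le|e^{\rho\Theta}y(t_i+\Theta)-y(t_i)|\le3M\mu_i.
$$
Thus every such state satisfies
$$
|\xi(t_i)|\le C_2M\mu_i,\qquad C_2:=3C_1/\beta_0. \tag{20}
$$
For $p\equiv0$ we have $y\equiv0$ and $z(t)\ge z_0e^{-\rho t}$. Therefore (20) forces $\Omega\ge e^{-\rho h}$.

Put $\beta:=\min\{\beta_0,\Delta/(2C_1C_2M)\}$. Suppose that at $t_i=n\Theta$ the state is aligned, $p(t_i)=0$ and $|y(t_i)|\le\Delta\mu_i/2$. This is true for $n=0$. For a burst of amplitude $\beta$ or $\vartheta\beta$, item 1 of Lemma 2 and (20) give
$$
e^{\rho t}|y(t_i+t)|\le\max\{|y(t_i)|,\,C_1\beta|\xi(t_i)|\}\le\Delta\mu_i/2,\qquad0\le t\le\Theta.
$$
Since $\Omega\ge e^{-\rho h}$, we have $|y(t_j)|\le\Delta\mu_j/2$ at every transmission time in the burst, including its endpoint.

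The two bursts therefore produce the same symbols and the same control. By Lemma 2, one of them is profitable, and the induction continues. Each round multiplies $|\xi|$ by at least $\exp(\zeta\vartheta^2\beta^2/2-\rho\Theta)$, whereas (20) keeps $|\xi(n\Theta)|$ bounded. Hence
$$
\beta^2\le2\rho\Theta/(\zeta\vartheta^2).
$$
For small $\rho$, this excludes $\beta=\beta_0$ and gives the bound on $M/\Delta$. ∎

## VI. On the Existence of Matching Coders

We now send the error as a mantissa and an exponent. Logarithmic quantization and dynamic scaling go back to [16]–[18]. The additional issue here is timing. If each sample simply occupied $k$ packets, the controller's information could become $(2k-1)h+\tau$ old, which would not match Theorem 1.

We instead send a new exponent in full only when the scale jumps upward. The error just before such a jump is negligible on the new scale. The analysis can therefore treat the preceding transmission as successful, even if nothing was decoded.

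### A. Update of the Zero-Order Hold

Let $k\ge1$ be an integer and assume
$$
\Gamma\tau<\pi/4,\qquad kh+\tau<T_\tau. \tag{21}
$$
By continuity, (21) still holds when $\gamma$ is replaced by some $\gamma_1>\gamma$. Fix such a $\gamma_1$ and put
$$
\Gamma_1:=L+\gamma_1,\qquad\kappa(s):=\sec(\Gamma_1s)\in[1,\sqrt2],\quad0\le s\le\tau.
$$
A correction that arrives after a delay $s$ will be multiplied by $\kappa(s)$. This gain is suggested by central $H_\infty$ estimation for an integrator; see [19] for the method and [20] for related sampled-data designs. The storage function in the next proof adapts those of [3]–[5].

**Lemma 3.** Under (21), there are $P,C_0>0$ and $b\in(0,1)$, depending only on $L,\gamma,h,\tau,k$, with the following property. Let $0<\ell\le kh$, $0\le s\le\min\{\tau,\ell\}$ and $a,\nu\in\mathbb R^{n_y}$. Let $w$ and $H\ge0$ be bounded and measurable on $[0,\ell]$, and suppose
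$$
e(t)=a+\int_0^tw-\kappa(s)(a+\nu)\mathbf 1_{\{t\ge s\}},\qquad|w|\le L|e|+H\ \text{ a.e.}
$$
Then
$$
\gamma^2\int_0^\ell|e|^2+P|e(\ell)|^2+b\sup_{[0,\ell]}|e|^2\le(1-b)\Big(\int_0^\ell H^2+P|a|^2\Big)+C_0|\nu|^2. \tag{22}
$$

*Proof.* First let $\nu=0$. By the choice of $\gamma_1$, there is a positive $\bar\theta\in[\Gamma_1\tau,\pi/2-\Gamma_1\tau)$ with
$$
\int_{\Gamma_1\tau}^{\bar\theta}\frac{d\theta}{\gamma_1+L\sin2\theta}=kh-\tau.
$$
Let $\theta(0)=0$, with $\dot\theta=\Gamma_1$ on $(0,s)$ and $\dot\theta=\gamma_1+L\sin2\theta$ afterward. Since $\dot\theta\le\Gamma_1$ and $s\le\tau$, reaching $\bar\theta$ takes time at least $kh$. Hence $0<\theta\le\bar\theta$ on $(0,\ell]$.

Define
$$
Q:=\gamma_1\cot\theta,\qquad g:=a\sec\theta\,\mathbf 1_{\{t<s\}},\qquad v:=e-g.
$$
The jumps of $e$ and $g$ at $s$ cancel, so $v$ is Lipschitz, and $v(0)=0$. Since $Q=O(1/t)$, we have $Q|v|^2\to0$ as $t\to0$.

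On $(0,s)$, we have $\dot Q=-(\Gamma_1/\gamma_1)(\gamma_1^2+Q^2)$ and $Q\dot g=\gamma_1\Gamma_1g$. Young's inequality gives
$$
2Q\langle v,w\rangle\le2Q|v|(L|e|+H)\le(\Gamma_1/\gamma_1)Q^2|v|^2+\gamma_1L|e|^2+H^2.
$$
Therefore
$$
\begin{aligned}
\frac{d}{dt}(Q|v|^2)&\le H^2+\gamma_1L|e|^2-\gamma_1\Gamma_1\big(|v|^2+2\langle v,g\rangle\big)\\
&=H^2-\gamma_1^2|e|^2+\gamma_1\Gamma_1|g|^2.
\end{aligned}
$$
On $(s,\ell)$, we have $v=e$ and $\dot Q=-\gamma_1^2-Q^2-2LQ$, so $\frac{d}{dt}(Q|v|^2)\le H^2-\gamma_1^2|e|^2$. Integrating over both intervals yields
$$
\gamma_1^2\int_0^\ell|e|^2+P_1|e(\ell)|^2\le\int_0^\ell H^2+P_0|a|^2, \tag{23}
$$
where $P_1:=\gamma_1\cot\bar\theta$ and $P_0:=\gamma_1\tan(\Gamma_1\tau)$. Note that $P_1>P_0$.

Choose $P\in(P_0,P_1)$ and put
$$
\mathcal A:=\Big(\gamma^2\int_0^\ell|e|^2+P|e(\ell)|^2\Big)^{1/2},\qquad\mathcal B:=\Big(\int_0^\ell H^2+P|a|^2\Big)^{1/2}.
$$
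By (23), $\mathcal A\le\lambda\mathcal B$, where $\lambda:=\max\{\gamma/\gamma_1,\sqrt{P/P_1}\}<1$.

For general $\nu$, apply this estimate to $e+\kappa(s)\nu\mathbf 1_{\{t\ge s\}}$ and $H+\sqrt2L|\nu|$. The triangle inequality gives $\mathcal A\le\lambda\mathcal B+C|\nu|$. Gronwall's inequality gives $\sup|e|\le C(\mathcal B+|\nu|)$. Here $C$ depends only on the stated parameters. Squaring, using Young's inequality and taking $b$ small proves (22). ∎

### B. Construction of the Coder

Let $G$, $K$ and $J$ be the least positive integers with
$$
32C_04^{-G}\le b/k,\qquad4^K\ge(P+3)/P,\qquad4^{-J}\le1-e^{-\rho\varepsilon/2}. \tag{24}
$$
Only $J$ depends on $\rho$, and $J=O(\log(1/\rho))$. Put
$$
B:=\lceil(J+K+1)^{1/k}\rceil,\qquad E_i:=Ee^{-\rho t_i/4},
$$
and fix a finite $2^{-G}$-net $\mathcal Q$ of the unit ball of $\mathbb R^{n_y}$.

The decoder holds a value $\hat y$, initially zero, and feeds it to the nominal controller (5). The coder keeps a copy of $\hat y$. Let $a_i:=y_{\rm d}(t_i)-\hat y$, evaluated after packet $i-1$ and before packet $i$ is processed.

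Starting from $n_{-1}:=0$, the coder computes
$$
n_i:=\min\big\{n\in\mathbb Z:\ n\ge n_{i-1}-1,\ n\ge-J,\ |a_i|\le2^nE_i\big\}. \tag{25}
$$
Call $i$ a *restart* if $n_i>n_{i-1}+G$. By (8), $n_0\le0$, so $0$ is not a restart. We will show that $n_i\le K$ always holds. Under that condition, packet $i$ has three fields:

1. The increment $n_i-n_{i-1}\in\{-1,\dots,G\}$, or a flag if $i$ is a restart.
2. If the latest restart $i'\le i$ satisfies $i-i'<k$, digit number $i-i'$ of the $k$-digit base-$B$ expansion of $n_{i'}+J$, with digits numbered from $0$. Otherwise, zero.
3. A point $q_i\in\mathcal Q$ within $2^{-G}$ of $a_i/(2^{n_i}E_i)$.

The number of symbols is
$$
N=(G+3)\,B\,\#\mathcal Q. \tag{26}
$$

Call $j$ *decodable* if there is no restart $i$ with $j-k+2\le i\le j$. At a decodable index the decoder knows $n_j$. Indeed, it has received all $k$ digits for the latest restart, if there was one, and every later increment. At $r_j$ it applies
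$$
\hat y^+=\begin{cases}\hat y+\kappa(\tau_j)2^{n_j}E_jq_j,&j\text{ decodable},\\ \hat y,&\text{otherwise}.\end{cases} \tag{27}
$$

### C. Stability Analysis

**Theorem 3.** Let Assumption 2 and (21) hold. There are $C,\rho_2>0$, depending only on $L,\gamma,h,\tau,\varepsilon,k,n_y$, such that for $\rho\le\rho_2$ the scheme (24)–(27) uses
$$
N\le C(\log(1/\rho))^{1/k}
$$
symbols and tracks for every system in $\mathcal C(L,\gamma,\rho)$. Under (8), $n_i\le K$ for all $i$, and
$$
V(x(t))+|e(t)|^2\le CE^2e^{-\rho t/2},\qquad t\ge0. \tag{28}
$$

*Proof.* The bound on $N$ follows from (24) and (26). Take $\rho_2\le1/2$ with $e^{\rho_2kh}\le\min\{2,1/(1-b)\}$, and put $\Phi_i:=V(x(t_i))+P|a_i|^2$.

*Step 1: Marked indices.* Write each update (27) as $\hat y^+=\hat y+\kappa(\tau_j)(a_j+\nu_j)$. If $j$ is decodable, then $|\nu_j|\le2^{n_j-G}E_j$. Otherwise $\nu_j=-a_j$. In both cases $|\nu_j|\le2^{n_j}E_j$.

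Call $j$ *marked* if $j$ is decodable or $j+1$ is a restart. In the second case $n_j<n_{j+1}-G$. Hence every marked $j$ satisfies
$$
|\nu_j|^2\le4^{-G}(4^{n_j}+4^{n_{j+1}})E_j^2. \tag{29}
$$
The index $0$ is marked, and $\hat y$ does not change at unmarked indices.

For every $j\ge0$, the set $\{j-k+1,\dots,j\}$ contains a marked index. If $j$ is decodable, take $j$. Otherwise there is a restart $i$ with $j-k+2\le i\le j$, and $i-1$ is marked.

*Step 2: One transmission interval.* Suppose the solution exists up to $t_i$ and $n_0,\dots,n_i\le K$. Let $t\in[t_i,t_{i+1})$ lie in its interval of existence. Apply Lemma 3 on $[t_i,t_{i+1}]$ with $w=\dot y_{\rm d}$ and $H=H(x)$ up to time $t$, and with both equal to zero afterward. Adding the integral of (7) gives
$$
V(x(t))+b|e(t)|^2\le\Phi_i+C_04^KE_i^2. \tag{30}
$$
Thus $(\eta,x_{\rm c})$ stays bounded, and the solution extends to $t_{i+1}$.

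*Step 3: No saturation.* We prove by induction that
$$
\Phi_i\le(P+3)E_i^2,\qquad n_i\le K. \tag{31}
$$
This holds for $i=0$, where $\Phi_0\le(1+P)E^2$. Suppose it holds for all $i<I$. By Step 2 the solution reaches $t_I$, so $a_I$ and $n_I$ are defined.

Cut $[0,t_I]$ at the times $t_j$ with $j<I$ marked. By Step 1, each block $[t_j,t_{j'}]$ has $j'-j\le k$. Of the packets $j,\dots,j'-1$, only packet $j$ can change $\hat y$. Lemma 3 therefore applies to the block, with terminal error $a_{j'}$. From (7),
$$
e^{\rho t_{j'}}V(x(t_{j'}))\le e^{\rho t_j}V(x(t_j))+e^{\rho t_{j'}}\gamma^2\int_{t_j}^{t_{j'}}|e|^2-e^{\rho t_j}\int_{t_j}^{t_{j'}}H^2.
$$
Add (22) multiplied by $e^{\rho t_{j'}}$, and use $(1-b)e^{\rho t_{j'}}\le e^{\rho t_j}$ and $e^{\rho t_{j'}}\le2e^{\rho t_j}$. This gives
$$
e^{\rho t_{j'}}\Big(\Phi_{j'}+b\max_{j<i\le j'}|a_i|^2\Big)\le e^{\rho t_j}\Phi_j+2C_0e^{\rho t_j}|\nu_j|^2. \tag{32}
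$$

Define
$$
W_i:=e^{\rho t_i}E_i^2=E^2e^{\rho t_i/2},\qquad A:=\sum_{i=1}^Ie^{\rho t_i}|a_i|^2,\qquad S:=\sum_{i=0}^I4^{n_i}W_i.
$$
We have $e^{\rho\varepsilon/2}\le W_{i+1}/W_i\le2$. Summing (32) over the blocks and using (29),
$$
e^{\rho t_I}\Phi_I+\frac bkA\le(1+P)E^2+4C_04^{-G}S. \tag{33}
$$

Minimality in (25) gives
$$
4^{n_i}\le4^{n_{i-1}-1}+4^{-J}+4|a_i|^2/E_i^2.
$$
Multiply by $W_i$ and sum over $0\le i\le I$. By (24), $4^{-J}\sum_{i\le I}W_i\le W_I$. Hence
$$
S\le\tfrac12S+\tfrac14E^2+W_I+4E^2+4A,
$$
and so $S\le9E^2+2W_I+8A$.

By (24), $4C_04^{-G}\le b/(8k)\le1/8$. Inserting the bound on $S$ into (33) therefore cancels $A$ and leaves
$$
e^{\rho t_I}\Phi_I\le(1+P)E^2+\tfrac98E^2+\tfrac14W_I\le(P+3)W_I.
$$
This is the first inequality in (31). It implies $|a_I|\le2^KE_I$. Together with $n_{I-1}\le K$, this gives $n_I\le K$ and completes the induction.

Finally, (30) and (31) give (28), and hence $\eta(t)\to0$. ∎

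Combining Theorems 1 and 3 gives the relation among packet size, MATI and MAD.

**Corollary 1.** Fix $L,\gamma,n_y$ and the constants in Assumption 2.

1. For all $h$ and $\tau$, $N^*(\rho)\to\infty$ as $\rho\to0$.
2. If $h+\tau>T$, then $N^*(\rho)=\infty$ for all small $\rho$.
3. Let $k\ge1$ satisfy (21) and $(k+1)h+\tau>T$. There are $c,C>0$ such that, for all small $\rho$,
$$
c\,(\log(1/\rho))^{1/k}\le N^*(\rho)\le C\,(\log(1/\rho))^{1/k}. \tag{34}
$$

Condition (21) holds whenever $kh+(1+2L/\gamma)\tau<T$. Consequently, items 2 and 3 cover every $(h,\tau)$ outside the strips
$$
T-2L\tau/\gamma\le kh+\tau\le T,\qquad k=1,2,\dots \tag{35}
$$

*Proof.* The lower bounds follow from Proposition 1 and Theorem 1 with $z_0\le E$. For item 1, take any $k\ge1$ with $(k+1)h+\tau>T$. The upper bound is Theorem 3.

If $kh+(1+2L/\gamma)\tau<T$, then $h\ge\tau$ gives $2\Gamma\tau/\gamma<T\le\pi/(2\gamma)$. Thus $\Gamma\tau<\pi/4$, and (3) gives (21). Outside (35), either $h+\tau>T$, or item 3 applies to the largest $k$ with $kh+\tau\le T$. ∎

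*Remark 3.* Under item 3, the optimal worst-case packet has $k^{-1}\log_2\log(1/\rho)+O(1)$ bits. The non-saturating zoom quantizer of Theorem 2 needs at least $\frac12\log_2(1/\rho)-O(1)$ bits, which is exponentially more.

The corollary also identifies the limit of controller redesign in two cases. Up to its boundary, the region in which finite packets serve the whole class for all small $\rho$ is $h<T$ when $\tau=0$. It is $h+\tau<\pi/(2\gamma)$ when $L=0$. □

## VII. Illustrative Example

Let $L=\gamma=10$ and $\tau=0.004$. Since $1+\sin2\theta=2\cos^2(\theta-\pi/4)$, formulas (1) and (2) give
$$
T=0.1,\qquad T_\tau=0.008+0.1\tan(\pi/4-0.08)\approx0.0932.
$$
Write $\Lambda:=\log(1/\rho)$. Theorems 1 and 3 give the following orders as $\rho\to0$.

| MATI $h$ | Largest $k$ with $kh+\tau\le T$ | $kh+\tau$ | Order of $N^*(\rho)$ |
|---|---|---|---|
| $0.1$ | $0$ | $0.004$ | infinite |
| $0.08$ | $1$ | $0.084$ | $\Lambda$ |
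| $0.045$ | $2$ | $0.094$ | between $\Lambda^{1/2}$ and $\Lambda$ |
| $0.04$ | $2$ | $0.084$ | $\Lambda^{1/2}$ |
| $0.025$ | $3$ | $0.079$ | $\Lambda^{1/3}$ |
| $0.0125$ | $7$ | $0.0915$ | $\Lambda^{1/7}$ |

In the third row, $kh+\tau$ lies between $T_\tau$ and $T$, so the two bounds do not match. In every row, the zoom quantizer of Theorem 2 needs at least a constant times $e^{\Lambda/2}$ levels to avoid saturation on $\mathcal S_\rho$.

## VIII. Conclusions

When the reference is hidden from the feedback controller, the constants that determine the emulation tradeoff do not bound the packet size. Outside the strips (35), the worst-case alphabet for small $\rho$ is either infinite or of order $(\log(1/\rho))^{1/k}$. Here $k$ is the number of packets that can be sent and delivered within time $T$ after a transmission.

The exponent inside the strips is not determined in general. Other open problems are matching upper bounds for several separately encoded nodes, and the corresponding limits for average rates or event-triggered transmissions, which our lower bound does not cover.
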